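\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Mprior}{\mathcal{M}_{\mathrm{prior}}}
\newcommand{\Mpost}{\mathcal{M}_{\mathrm{post}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\heps}{\hat{\epsilon}}

\begin{document}

\title{A Short Proof of the Width Bound for\\ Model Reduction from Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper is concerned with a theorem of Herzet, H\'eas and Dr\'emeau on the reduction of a partially observed solution manifold in a real Hilbert space. The theorem assumes that: \textit{i)} the manifold is known to lie within $\heps$ of a finite-dimensional subspace $V$, and in fact lies within $\epsilon$ of a subspace $U\subseteq V$; \textit{ii)} its elements are observed, without noise, through their projections onto a finite-dimensional subspace $W$. It bounds the Kolmogorov widths of the set of states compatible with the prior and the observations. We give a short, self-contained proof with the same constants and the same range of dimensions. The original parametrization of a union of ellipsoids is replaced by one triangle inequality, applied to a difference of two projectors whose eigenvectors can be written down at once. We then show that the assumption $U\subseteq V$ can be dropped.

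\section{Introduction}

Model reduction looks for a low-dimensional subspace that approximates every element of a set $\Mc$ in a Hilbert space $\Hc$. Typically, $\Mc$ is the solution manifold of a parametric partial differential equation. In \cite{HHD}, Herzet, H\'eas and Dr\'emeau studied this problem when $\Mc$ is only accessible through:
\begin{itemize}
\item[\textit{i)}] \textit{a prior manifold} $\Mprior$, known to contain $\Mc$;
\item[\textit{ii)}] \textit{partial observations}, namely the orthogonal projections of the elements of $\Mc$ onto a fixed finite-dimensional subspace $W$.
\end{itemize}
The states compatible with both form the ``posterior manifold'' $\Mpost$. The main theorem of \cite{HHD} bounds its Kolmogorov widths when $\Mprior$ is the $\heps$-neighborhood of a finite-dimensional subspace $V$ and $\Mc$ lies within $\epsilon$ of a subspace $U\subseteq V$.

The only proof of this theorem that we know of is the original one \cite[Section~7 and Appendix~A]{HHD}. It builds on the analysis by Binev \textit{et al.}~\cite{Binev} of the state estimator of Maday \textit{et al.}~\cite{Maday}. The space $\Hc$ is split into four orthogonal subspaces, each with its own orthonormal basis. The states compatible with one observation are parametrized as an ellipsoid, and a union of such ellipsoids is parametrized in turn. The error is finally maximized over the parameters, with a separate treatment of the directions common to $V$ and $W$. In this paper, we answer the following questions:
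\begin{itemize}
\item[\textit{i)}] Can the bound be obtained without describing $\Mpost$ at all?
\item[\textit{ii)}] Is the inclusion $U\subseteq V$ needed?
\end{itemize}
The answer to the first question is yes. We discard the observations that are poorly aligned with $V$, keep a subspace $W_r\subseteq W$, and consider the operator $P_{W_r}-P_{V^\perp}$. The hypotheses bound its two terms by $\epsilon$ and $\heps$. It also exchanges the singular vectors of the pair $(V,W_r)$ up to scalar factors, so its eigenvalues can be read off. These two facts make up the proof. They also show that the answer to the second question is no.

The closest results outside \cite{HHD} concern the recovery of a single state from noisy data. When $V\cap W^\perp=\{0\}$, the recovery error is at most the sum of the model error and the noise level, divided by the cosine of the largest angle from $V$ to $W$. This is stated by Cohen \textit{et al.}~\cite[Remark~1.1]{CDMN}; see \cite{BGM,GMMT} for related bounds. After a truncation of $V$ and $W$, this estimate could also be used to derive the theorem. The work would then lie in the estimate itself, which rests on the Chebyshev-ball theorem of \cite{Binev}, or on oblique projectors and the identity $\|I-Q\|=\|Q\|$ (see \cite{Szyld}). Foucart and Liao \cite{FL} treated the same recovery problem through the smallest eigenvalue of a weighted sum of two projectors. Our proof uses none of these results.

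The linear algebra that we do use is classical. The singular vectors of a pair of subspaces go back to Jordan \cite{Jordan}, and they were used in the present context in \cite{Binev,HHD}. Their relation to the spectrum of a difference of projectors is studied in \cite{Davis,AHT,AC}, and the inverse of such a difference in \cite{Buckholtz}. We claim no novelty for these spectral facts, and we verify the few that we need. Our contribution is to show that, for a suitably truncated difference, they give the width bound directly.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:setup} defines the posterior manifold and the singular values. The theorem is stated in Section~\ref{sec:analysis} and proved in Section~\ref{sec:proof}. Appendix~\ref{app} contains two complements, on which this proof does not depend.

\section{Notational Conventions}\label{sec:notation}

The space $\Hc$ is a real Hilbert space of finite or infinite dimension, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a closed subspace $X$, we write $X^\perp$ for its orthogonal complement and $P_X$ for the orthogonal projector onto $X$. Thus $\dist(h,X)=\|P_{X^\perp}h\|$. The sum $X+Y$ of two subspaces need not be direct, and the span of an empty family is $\{0\}$.

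\section{Posterior Manifold and Suitable Bases}\label{sec:setup}

In this section, we introduce the set to be approximated and the quantities that appear in the bound. Throughout, $V$ and $W$ are subspaces of $\Hc$ of finite dimensions $n$ and $m$.

\subsection{Posterior Manifold and Kolmogorov Widths}

Given $\heps\geq0$, the prior manifold is
\[
\Mprior\triangleq\{h\in\Hc:\dist(h,V)\leq\heps\}.
\]
For $\Mc\subseteq\Mprior$, the posterior manifold is
\[
\Mpost\triangleq\Mprior\cap\bigcup_{g\in\Mc}(g+W^\perp).
\]
In other words, $h\in\Mpost$ if and only if $\dist(h,V)\leq\heps$ and $P_Wh=P_Wg$ for some $g\in\Mc$. For $1\leq i<\dim(\Hc)$, the Kolmogorov $i$-width of $\Mpost$ is
\[
\kappa_i(\Mpost)\triangleq\inf_{S:\,\dim(S)=i}\ \sup_{h\in\Mpost}\dist(h,S).
\]
Enlarging $S$ does not increase distances to it, so any subspace of dimension \emph{at most} $i$ gives an upper bound on this width.

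\subsection{Definition of the Bases}

Take orthonormal bases of $W$ and $V$, and form the $m\times n$ matrix of their inner products. Its singular value decomposition provides new orthonormal bases $\{w_l\}_{l=1}^m$ of $W$ and $\{v_j\}_{j=1}^n$ of $V$ such that
\begin{equation}\label{eq:svd}
\langle w_j,v_j\rangle=\lambda_j,\qquad \langle w_l,v_j\rangle=0\quad\text{for } l\neq j,
\end{equation}
where $\lambda_1\geq\dots\geq\lambda_{\min(m,n)}\geq0$ are the singular values. They are at most $1$ by the Cauchy--Schwarz inequality. We let $q$ be the number of nonzero singular values and, for $1\leq r\leq q$, we set
\[
W_r\triangleq\spa\{w_1,\dots,w_r\},\qquad N_r\triangleq\spa\{v_{r+1},\dots,v_n\}.
\]
Thus $W_r$ collects the $r$ most informative observations, and $N_r$ is the part of $V$ that they do not see.

\section{Theoretical Analysis}\label{sec:analysis}

In this section, we state the theorem and an extension of it. The scenario of \cite{HHD} is the following: for some $\epsilon\geq0$ and some $k$-dimensional subspace $U\subseteq V$,
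\begin{equation}\label{eq:hyp}
\Mc\subseteq\{h\in\Hc:\dist(h,U)\leq\epsilon\}\cap\Mprior.
\end{equation}
Let $k^*\triangleq\min(n,k+n-q)$ and
\begin{align*}
\bar\kappa_i&\triangleq
\begin{cases}
\infty & \text{if } i<k^*,\\
(\epsilon+\heps)\,\lambda_{q-(i-k^*)}^{-1} & \text{if } k^*\leq i<n,\\
\heps & \text{if } i\geq n,
\end{cases}\\
\bar{\bar\kappa}_i&\triangleq
\begin{cases}
\infty & \text{if } i<k+\dim(W^\perp),\\
\epsilon & \text{if } i\geq k+\dim(W^\perp).
\end{cases}
\end{align*}
The following result is \cite[Theorem~1]{HHD}. We prove it in Section~\ref{sec:proof}.

\begin{theorem}\label{th:main}
If \eqref{eq:hyp} holds for a $k$-dimensional subspace $U\subseteq V$, then
\[
\kappa_i(\Mpost)\leq\min(\bar\kappa_i,\bar{\bar\kappa}_i)\qquad\text{for all } 1\leq i<\dim(\Hc).
\]
\end{theorem}

The substance of the theorem is the middle line of $\bar\kappa_i$. Our proof attains this bound with the subspace $U+N_r$, where $r=q-(i-k^*)$. It therefore spends $k$ dimensions on the directions in which $\Mc$ varies, and $n-r$ on the directions of $V$ that are observed too weakly.

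The subspace $U$ is unknown in practice, and it need not be contained in $V$. The next statement, proved in Appendix~\ref{app:data}, replaces it by a subspace fitted to the observations.

\begin{proposition}\label{prop:data}
Let $\Mc\subseteq\Mprior$ and $1\leq r\leq q$. Let $Y\subseteq W$ be a subspace of dimension at most $k$ such that $\dist(P_Wg,Y)\leq\eta$ for all $g\in\Mc$. Then
\[
S\triangleq\{v\in V:P_{W_r}v\in P_{W_r}(Y)\}
\]
has dimension at most $k+n-r$, and $\dist(h,S)\leq(\eta+\heps)\,\lambda_r^{-1}$ for all $h\in\Mpost$. In particular, Theorem~\ref{th:main} remains true without the assumption $U\subseteq V$.
\end{proposition}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

In this section, we obtain the three finite bounds of the theorem from the three subspaces $V$, $U+W^\perp$ and $U+N_r$. The last one requires the following lemma.

\subsection{A Difference of Two Projectors}

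\begin{lemma}\label{lem}
For $1\leq r\leq q$ and $x\in\Hc$,
\[
\lambda_r\,\dist(x,N_r)\leq\|P_{W_r}x-P_{V^\perp}x\|.
\]
\end{lemma}

\noindent\textit{Proof:} Let $A\triangleq P_{W_r}-P_{V^\perp}=P_{W_r}+P_V-I$. This symmetric operator agrees with $P_{W_r}$ on $V$ and with $P_V$ on $W_r$. For $j\leq r$, \eqref{eq:svd} thus gives $Av_j=\lambda_jw_j$ and $Aw_j=\lambda_jv_j$. Hence
\[
A(v_j\pm w_j)=\pm\lambda_j(v_j\pm w_j)\quad (j\leq r),
\]
while $A=0$ on $N_r$ and $A=-I$ on $(V+W_r)^\perp$.

These vectors and subspaces together span $\Hc$. We can therefore write $x=x_0+\sum_\mu x_\mu$, where $x_0\in N_r$, $Ax_\mu=\mu x_\mu$, and $\mu$ ranges over the set $\{\pm\lambda_1,\dots,\pm\lambda_r,-1\}$. The $x_\mu$ are orthogonal because $A$ is symmetric, and $|\mu|\geq\lambda_r$. Thus
\[
\|Ax\|^2=\sum_\mu\mu^2\|x_\mu\|^2\geq\lambda_r^2\,\|x-x_0\|^2\geq\lambda_r^2\,\dist(x,N_r)^2. \tag*{$\square$}
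\]

\subsection{Computation of the Upper Bounds}\label{sec:bounds}

Let $h\in\Mpost$. Choose $g\in\Mc$ with $P_Wg=P_Wh$, and set $x\triangleq h-P_Ug$. Then $P_Wx=P_W(g-P_Ug)$ and, since $U\subseteq V$, $P_{V^\perp}x=P_{V^\perp}h$. Consequently,
\begin{equation}\label{eq:two}
\|P_Wx\|\leq\epsilon,\qquad\|P_{V^\perp}x\|\leq\heps.
\end{equation}

\paragraph{Case $i\geq n$:} We have $\dist(h,V)\leq\heps$ and $\dim(V)\leq i$. Hence $\kappa_i(\Mpost)\leq\heps$.

\paragraph{Case $i\geq k+\dim(W^\perp)$:} We have $\dist(h,U+W^\perp)\leq\|P_Wx\|\leq\epsilon$ and $\dim(U+W^\perp)\leq i$. Hence $\kappa_i(\Mpost)\leq\epsilon$.

\paragraph{Case $k^*\leq i<n$:} Here $k^*=k+n-q$, so $r\triangleq q-(i-k^*)=k+n-i$ satisfies $1\leq r\leq q$, and $\dim(U+N_r)\leq k+n-r=i$. Since $W_r\subseteq W$, Lemma~\ref{lem} and \eqref{eq:two} give
\begin{equation}\label{eq:final}
\lambda_r\,\dist(h,U+N_r)\leq\lambda_r\,\dist(x,N_r)\leq\|P_{W_r}x-P_{V^\perp}x\|\leq\epsilon+\heps.
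\end{equation}
Hence $\kappa_i(\Mpost)\leq(\epsilon+\heps)\,\lambda_r^{-1}$.

\medskip
These cases cover all the finite values of $\bar\kappa_i$ and $\bar{\bar\kappa}_i$, which proves Theorem~\ref{th:main}. \hfill$\square$

\section{Conclusions}

We have proved the width bound of \cite{HHD}, in its original setting and with its original constants, from the singular value decomposition and the orthogonality of the eigenspaces of a symmetric operator. No parametrization of the posterior manifold is needed, and singular values equal to one require no special treatment.

The argument depends on two choices. Taking the \emph{difference} of the two projectors makes the singular values themselves appear as eigenvalues, and the triangle inequality then produces the constant $\epsilon+\heps$. \emph{Truncating} $W$ to $W_r$ sends each weakly observed direction of $V$ to the kernel, where it costs one dimension. Without truncation, each singular value $\lambda_j\in(0,1)$ would contribute the two eigenvalues $\pm\lambda_j$, and removing it would cost two.

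\appendix
\section{Complements}\label{app}

\subsection{Proof of Proposition \ref{prop:data}}\label{app:data}

By \eqref{eq:svd}, $P_{W_r}$ maps $V$ onto $W_r$ with kernel $N_r$. Hence $N_r\subseteq S$ and $\dim(S)\leq k+n-r$.

Let $h\in\Mpost$. Choose $y\in Y$ with $\|P_Wh-y\|\leq\eta$, and then $u\in V$ with $P_{W_r}u=P_{W_r}y$. We have $u\in S$ and
\[
\|P_{W_r}(h-u)\|=\|P_{W_r}(P_Wh-y)\|\leq\eta,\qquad\|P_{V^\perp}(h-u)\|\leq\heps.
\]
Lemma~\ref{lem} gives $\lambda_r\dist(h,S)\leq\lambda_r\dist(h-u,N_r)\leq\eta+\heps$.

Suppose now that \eqref{eq:hyp} holds for an arbitrary $k$-dimensional subspace $U$ of $\Hc$. The choice $Y=P_W(U)$, $\eta=\epsilon$, $r=k+n-i$ is then admissible for $k^*\leq i<n$, and it settles the third case of Section~\ref{sec:bounds}. The first two cases only use $\dist(h,V)\leq\heps$ and $\|P_Wx\|\leq\epsilon$, which do not require $U\subseteq V$. \hfill$\square$

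\subsection{The Intermediate Constant of \cite{HHD}}

The computation in \cite[Section~7.2]{HHD} passes through a slightly smaller constant before relaxing it to $(\epsilon+\heps)\lambda_r^{-1}$. Our argument recovers this constant too, under the hypotheses of Theorem~\ref{th:main}. Let $s\triangleq(1-\lambda_r^2)^{1/2}$. For $w\in W_r$, \eqref{eq:svd} gives $\|P_Vw\|\geq\lambda_r\|w\|$, that is, $\|P_{V^\perp}w\|\leq s\|w\|$. With $x$ as in \eqref{eq:two}, it follows that $|\langle P_{W_r}x,P_{V^\perp}x\rangle|\leq s\epsilon\heps$. Expanding the square of the last norm in \eqref{eq:final}, instead of using the triangle inequality, we obtain
\[
\dist(h,U+N_r)^2\leq\lambda_r^{-2}\,(\epsilon^2+2s\epsilon\heps+\heps^2)=\lambda_r^{-2}\,(s\epsilon+\heps)^2+\epsilon^2.
\]

\end{document}
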